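# Sharp Limits of Bellman Smoothing for Optimal Value Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference for the optimal value of a Markov decision process with tied actions can be based on a Bellman equation in which a smooth function replaces the maximum. Such a function has three costs: its bias $b$ on action values with gap $\Gamma$ and arbitrary ties, its curvature $\kappa$, and the negative mass $\eta$ of its gradient. We determine the trade-off among them. With $m\to\infty$ actions, $\eta\le1$, and $\kappa=k\log m/\Gamma$ for a fixed $k\ge2$, the least possible bias tends to
$$\frac\Gamma2\Big(\frac{1+\eta^2}{k}-\eta\Big)_+ .$$
The bias can be exactly zero when $k>\eta+1/\eta$. When $k<2$, it is of order at least $\Gamma$ for every $\eta$. This gives the least curvature of any smoothed Bellman equation that is both globally identified and unbiased at ties. An explicit smoother of optimal order yields asymptotically normal inference without the signed identification assumption of Lu et al. (2026).

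**Keywords:** Optimal value inference, self-induced Bellman equation, softmax, ties, lower bounds.

## 1 Introduction

An agent that chooses among many tools, prices or recommendations often has several equally good choices. Such ties make the optimal long-run reward $J^*$ a nonsmooth function of the environment, and standard confidence intervals can fail. Lu et al. (2026) restore asymptotic normality by replacing the maximum in the Bellman equation with the Boltzmann average $\sum_aq_ae^{\beta q_a}/\sum_ae^{\beta q_a}$. They name other smooth approximations as a direction for future work. We ask how much any other choice can gain.

Their analysis rests on three features of the Boltzmann average. Its *bias* is exponentially small when every action is either optimal or worse by at least $\Gamma$. Its *curvature* bounds the second-order remainder of the orthogonal score. Its gradient has bounded *negative mass*. Because that mass is not zero, they need an identification assumption over signed averages of actions. Their sufficient condition for it is $(1+2\log m)\rho<1$, where $m$ is the number of actions and $\rho$ is the Dobrushin coefficient of the transition kernel.

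Classical smoothing theory does not answer the question, because it measures error at every vector. Inference needs a much smaller error on a much smaller set, and negative weights make this possible.

Our lower bound adds noise to a complete tie and then removes it. Among many noisy actions, one planted leader is statistically invisible. The noisy vector can therefore also be read as a clear winner plus noise, and the smoother must agree with both readings. Our upper bound subtracts from log-sum-exp a smooth estimate of the logarithm of the number of tied actions. This estimate is nearly convex, so the two curvatures have opposite signs and do not add. The contributions are as follows.

**The exact frontier.** Theorem 2 gives the least bias, with its sharp constant, throughout the curvature range in which the bias can vanish. Zero bias costs curvature $(\eta+1/\eta+o(1))\log m/\Gamma$ for $\eta\le1$, and negative mass above one does not help. The Boltzmann average needs curvature of order $\log^2m/\Gamma$ merely to bring its bias below $\Gamma/2$.

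**The price of identification.** Suppose the smoothed equation must have a unique solution whenever the Dobrushin coefficient is at most $\rho$, and must return $J^*$ whenever the gap is also at least $\Gamma$. Corollary 1 gives the least curvature that allows this. It does not depend on $\rho$ to leading order for $\rho\le1/3$, and it grows like $1/(1-\rho)$ as $\rho\to1$.

**Inference without signed identification.** Theorem 1 gives an explicit smoother with zero bias and curvature of optimal order for every $m$. With it, irreducibility suffices for identification, and the smoothing level may diverge arbitrarily slowly (Theorem 3).

### 1.1 Related Work

**Nonregular value inference.** Hirano and Porter (2012) and Luedtke and van der Laan (2016) describe the obstacles created by ties. Whitehouse et al. (2025) exploit the small bias of the Boltzmann average at ties, and Lu et al. (2026) place it inside the Bellman recursion. We use the equation, score and sampling model of the latter paper.

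**Softmax Bellman operators.** Littman (1996) showed that the Boltzmann average can expand distances. Asadi and Littman (2017) exhibit multiple fixed points and propose the monotone mellowmax operator. Song et al. (2019) contrast the exponential accuracy of the Boltzmann average with the inverse-linear accuracy of mellowmax. Our results quantify this conflict over all smoothers.

**Optimal smoothing of the maximum.** Log-sum-exp with curvature $\kappa$ has uniform error $\log m/\kappa$ (Nesterov, 2005). Samakhoana and Grimmer (2025) prove its near-optimality, and Epasto et al. (2020) study related trade-offs for randomized selection rules. The halving and random-walk arguments from prediction with expert advice (Cesa-Bianchi and Lugosi, 2006) adapt directly to our problem. They give Theorem 1(i), and the lower bound in Theorem 2 without its $\eta^2$ term. That term, the barrier that holds for every $\eta$, and the matching construction are, to our knowledge, new.

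We also use norm-regularized maxima (Blondel et al., 2020), Richardson extrapolation of a smoothing parameter (Bach, 2021), the variational formula for tail averages (Rockafellar and Uryasev, 2000), and the second-moment method for hiding a coordinate (Ingster and Suslina, 2003).

**Paper organization.** Section 2 defines the three costs and gives their statistical meaning. Section 3 states the trade-off, Section 4 treats inference, and Section 5 discusses scope. All proofs are in the appendix.

## 2 Problem Setup

Consider a Markov decision process (MDP) with finitely many states, $m\ge2$ actions, kernel $P$ and mean reward $R^*$. Throughout, every stationary policy is assumed to induce an irreducible chain. Let $\rho(P)$ be the largest total variation distance between two rows $P(\cdot\mid s,a)$, and let $\mathcal Q$ be the space of state-action functions with zero sum. The optimal pair $(Q^*,J^*)\in\mathcal Q\times\mathbb R$ solves $J^*+Q^*=R^*+PV^*$, where $V^*(s)=\max_aQ^*(s,a)$.

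A *smoother* is a $C^1$ function $f:\mathbb R^m\to\mathbb R$ with $f(q+c\mathbf 1)=f(q)+c$. We require neither symmetry nor convexity. Writing $f(Q)(s)=f(Q(s,\cdot))$, its self-induced Bellman equation is
$$J+Q=R^*+Pf(Q),\qquad (Q,J)\in\mathcal Q\times\mathbb R. \tag{1}$$
We denote a solution by $(Q_f,J_f)$. For $\Gamma>0$, let
$$G_\Gamma=\{q\in\mathbb R^m:\text{ each }q_a\text{ equals }\max q\text{ or is at most }\max q-\Gamma\}.$$
An MDP has *gap at least $\Gamma$* if $Q^*(s,\cdot)\in G_\Gamma$ for all $s$.

**Definition 1.** The bias, curvature and negative mass of $f$ are
$$b_\Gamma(f)=\sup_{q\in G_\Gamma}|f(q)-\max q|,\qquad \kappa(f)=\sup_{q,\;u\ne0}\frac{2|f(q+u)-f(q)-\nabla f(q)\cdot u|}{\|u\|_\infty^2},$$
$$\eta(f)=\sup_q\sum_a\max\{-\partial_af(q),0\}.$$

The gradient sums to one, so $\sup_q\|\nabla f(q)\|_1=1+2\eta(f)$. A smoother is monotone exactly when $\eta(f)=0$.

Let $Z=(S,A,R,S')$ be a transition whose state-action marginal $\bar\mu$ has full support. The orthogonal score of Lu et al. (2026), written for a general smoother, is
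$$\varphi(Z;J,Q,\lambda)=J+\lambda(S,A)\{R-J+f(Q)(S')-Q(S,A)\}.$$
The adjoint weight $\lambda_f$ has mean one and makes the derivative of $\mathbb E\varphi$ in $Q$ vanish at $Q_f$.

**Proposition 1 (Meaning of the three costs).** *Let $b_\Gamma(f)$ and $\kappa(f)$ be finite.*

*(i) In the one-state MDP with mean rewards $q$, we have $J_f-J^*=f(q)-\max q$ and*
$$\mathbb E\varphi(Z;J_f,Q_f+u,\lambda_f)-J_f=f(q+u)-f(q)-\nabla f(q)\cdot u.$$

*(ii) Let $0<\rho<1$. If $\rho(1+2\eta(f))<1$, then (1) has exactly one solution whenever $\rho(P)\le\rho$. If $\rho(1+2\eta(f))>1$, then some two-state MDP with $\rho(P)=\rho$ has at least three solutions.*

Thus $b_\Gamma$ is the worst smoothing bias and $\kappa/2$ is the worst remainder constant, already among one-state problems. The negative mass determines which MDPs are identified.

## 3 Optimal Smoothing of the Bellman Equation

### 3.1 Bounds for Every Number of Actions

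Put $p=1+2\log m$. For $r>0$, let $M_r(q)$ be the unique $\theta$ with
$$\sum_a(q_a-\theta)_+^p=r^p.$$
On $G_\Gamma$, the error of $M_r$ is exactly linear in $r$ for $r\le\Gamma$. One extrapolation step therefore removes it. Define
$$f_{r,\eta}=(1+\eta)M_{\eta r/(1+\eta)}-\eta M_r. \tag{2}$$

**Theorem 1 (Optimal order).** *Let $m\ge2$.*

*(i) Every smoother with finite costs satisfies*
$$\kappa(f)\,\{2b_\Gamma(f)+\eta(f)\Gamma\}\ge\tfrac12\lfloor\log_2m\rfloor .$$

*(ii) For $0<\eta\le1$ and $0<r\le\Gamma$, the smoother $f=f_{r,\eta}$ is $C^2$ and satisfies*
$$b_\Gamma(f)=0,\qquad\eta(f)\le\eta,\qquad\kappa(f)\le\frac{56\log m}{\eta r}.$$
*At each $q\in G_\Gamma$, its gradient is the uniform distribution on the maximizers.*

**Remark 1.** With $n$ observations and root-$n$ nuisance estimators, the argument of Lu et al. (2026) needs $b_\Gamma=o(n^{-1/2})$ and $\kappa=o(n^{1/2})$. By part (i), no sequence of monotone smoothers meets both conditions.

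### 3.2 The Exact Frontier

Define
$$B_m(k,\eta)=\inf\{b_\Gamma(f)/\Gamma:\ \kappa(f)\le k\log m/\Gamma,\ \eta(f)\le\eta\}.$$
Rescaling $f$ to $\Gamma f(\cdot/\Gamma)$ shows that this quantity does not depend on $\Gamma$.

**Theorem 2 (Bias, curvature and negative mass).**

*(i) For every $k\ge2$ and $0\le\eta\le1$,*
$$\lim_{m\to\infty}B_m(k,\eta)=\frac12\Big(\frac{1+\eta^2}{k}-\eta\Big)_+ .$$

*(ii) If $0<\eta\le1$ and $k>\eta+1/\eta$, then for all large $m$ there is a smoother with $b_\Gamma(f)=0$, $\eta(f)\le\eta$ and $\kappa(f)\le k\log m/\Gamma$.*

*(iii) If $0<k<2$, then $\liminf_mB_m(k,\infty)\ge(2-k)/4$.*

Call $f$ *valid for $(\rho,\Gamma)$* if (1) has a unique solution for every MDP with $\rho(P)\le\rho$, and $J_f=J^*$ whenever such an MDP has gap at least $\Gamma$. Let $\kappa_m^*(\rho,\Gamma)$ be the infimum of $\kappa(f)$ over valid smoothers.

**Corollary 1 (Price of identification).** *For fixed $0<\rho<1$,*
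$$\lim_{m\to\infty}\frac{\Gamma\,\kappa_m^*(\rho,\Gamma)}{\log m}=\begin{cases}2,&\rho\le1/3,\\[3pt] \dfrac{2\rho}{1-\rho}+\dfrac{1-\rho}{2\rho},&\rho\ge1/3.\end{cases}$$
*For every $m\ge2$ and $1/3\le\rho<1$,*
$$\frac{\rho}{1-\rho}\lfloor\log_2m\rfloor\le\Gamma\,\kappa_m^*(\rho,\Gamma)\le\frac{112\rho}{1-\rho}\log m .$$

The Boltzmann average lies far from this frontier.

**Proposition 2.** *For every $\beta>0$, the Boltzmann average has $\eta\ge\frac14\log(m-1)-\frac12$. If its bias is below $\Gamma/2$, then $\kappa\Gamma\ge\frac38\log m\,\log(m-1)$.*

**Remark 2.** The lower bounds in Theorem 2 use curvature only through
$$|\mathbb Ef(q+\delta\xi)-f(q)|\le\kappa\delta^2/2,$$
where $\xi$ has independent random signs on some coordinates and is zero elsewhere. The theorem is therefore unchanged if $\kappa$ is defined by this weaker requirement. It then describes the over- or underestimation caused by noisy action values.

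## 4 Inference for the Optimal Value

Fix an MDP. We observe $N$ independent trajectories of $H$ transitions under a possibly time-varying Markov behavior policy, with $n=NH\to\infty$. Let $\mathbb P_n$ be the average over all transitions. Let $\bar P$ be the time-averaged law of a transition and $\bar\mu$ its state-action marginal. We keep the following conditions from Lu et al. (2026).

**Assumption 1.** Rewards are bounded, and $\bar\mu$ is bounded away from zero uniformly in $H$. The variance of $R+V^*(S')$ is positive at each state-action pair. The strong-mixing coefficients of $(S_t,A_t)$ have a sum that is bounded uniformly in $H$.

Let $d^*$ be the stationary state-action law of the policy that is uniform on the optimal actions. Put
$$\lambda^*=d^*/\bar\mu,\qquad\sigma^2=\mathbb E_{\bar P}\big[\lambda^*(S,A)^2\operatorname{Var}(R+V^*(S')\mid S,A)\big].$$
Use the smoother $f_n=f_{r_n,\eta_n}$ with $r_n,\eta_n\to0$, and write $\kappa_n=1/(r_n\eta_n)$. Given nuisance estimators, define
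$$\widetilde J=\mathbb P_n\varphi(Z;\widehat J,\widehat Q,\widehat\lambda),\qquad\widehat\sigma^2=\mathbb P_n\{\varphi(Z;\widehat J,\widehat Q,\widehat\lambda)-\widehat J\}^2.$$
Write $e=\|\widehat Q-Q^*\|_\infty+|\widehat J-J^*|$ and $e_\lambda=\|\widehat\lambda-\lambda^*\|_\infty$.

**Theorem 3 (Inference under irreducibility).**

*(i) For all large $n$, the unique solution of (1) is $(Q^*,J^*)$. Moreover, for a constant $C$ and all $(Q,J)\in\mathcal Q\times\mathbb R$,*
$$\|Q-Q^*\|_\infty+|J-J^*|\le C\|R^*+Pf_n(Q)-Q-J\|_\infty .$$

*(ii) Under Assumption 1, suppose that $e+e_\lambda=o_p(1)$ and $\kappa_ne^2+e\,e_\lambda=o_p(n^{-1/2})$. Then $\widehat\sigma/\sigma\to_p1$ and*
$$\sqrt n(\widetilde J-J^*)/\widehat\sigma\to_dN(0,1).$$

*(iii) Under Assumption 1 and $\kappa_n=o(\sqrt n)$, the estimators in Appendix C satisfy these rate conditions.*

The variance is the large-$\beta$ limit found by Lu et al. (2026). Their signed identification assumption is not needed, and their range $\log n\ll\beta\ll\sqrt n$ becomes $1\ll\kappa_n\ll\sqrt n$.

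## 5 Discussion

Negative weights are necessary if a smooth Bellman equation is to be unbiased at ties. Their mass can be made as small as identification requires, and Theorem 2 gives the exact asymptotic cost in curvature.

These are limits on smoothing, and they do not bound the risk of arbitrary estimators of $J^*$. The dependence on $\rho$ comes from requiring identification for all MDPs in the class, including those with a small gap. The barrier $2\log m/\Gamma$ needs no such requirement. For $k<2$ we show that the bias cannot vanish, but we do not determine its limit. The construction that attains the sharp constant is asymptotic, so (2) is the practical choice.

# Appendix

## A Proofs for Section 2

We use two inequalities repeatedly. Integrating the gradient along a segment gives
$$f(q+v)-f(q)\le(1+\eta)\max v-\eta\min v\qquad\text{if }\eta(f)\le\eta<\infty. \tag{3}$$
Next, let $i$ be a maximizer of $q$ and $\mathbf e_i$ the $i$th unit vector. Both $q+\Gamma\mathbf e_i$ and $q+2\Gamma\mathbf e_i$ lie in $G_\Gamma$, and
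$$|f(q)-2f(q+\Gamma\mathbf e_i)+f(q+2\Gamma\mathbf e_i)|\le\kappa(f)\Gamma^2.$$
Hence, for every $q$,
$$|f(q)-\max q|\le3b_\Gamma(f)+\kappa(f)\Gamma^2. \tag{4}$$

**Proof of Proposition 1.** (i) With one state, (1) says that $Q_f-q$ is constant and $J_f=f(q)$. Also $J^*=\max q$. The adjoint conditions give $\bar\mu(a)\lambda_f(a)=\partial_af(q)$. Substitution into the score proves the identity.

(ii) Write $\operatorname{sp}(v)=\max v-\min v$. Applying (3) in both directions gives
$$\operatorname{sp}(f(Q)-f(Q'))\le(1+2\eta(f))\operatorname{sp}(Q-Q').$$
Since $\operatorname{sp}(Pv)\le\rho(P)\operatorname{sp}(v)$, the map $Q\mapsto R^*+Pf(Q)$ is a contraction modulo constants in the first case. This is the span argument of Lu et al. (2026), and it gives existence and uniqueness.

In the second case, choose $q$ and $v\in\{\pm1\}^m$ with $\rho\nabla f(q)\cdot v>1$. The vector $v$ has both signs, because the gradient sums to one. Take states $s\in\{\pm1\}$ and set
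$$R^*(s,a)=q_a,\qquad P(s'\mid s,a)=(1+\rho ss'v_a)/2 .$$
The function $Q(s,a)=q_a+\rho syv_a$, shifted into $\mathcal Q$, solves (1) for some $J$ whenever
$$y=\tfrac12\{f(q+\rho yv)-f(q-\rho yv)\}.$$
The right side is odd and has slope greater than one at zero. It is bounded, by (4) and because $v$ has both signs. So the equation has a zero root, a positive root and a negative root. ∎

## B Proofs for Section 3

Put $\ell=\log m$. A dot denotes differentiation along $q+tu$, where $\|u\|_\infty\le1$. For a $C^2$ smoother, $\kappa(f)=\sup|\ddot f|$.

### B.1 Proof of Theorem 1

**Lemma 1.** *$M_r$ is a $C^2$ smoother with $\max q-r\le M_r(q)<\max q$ and $0\le\ddot M_r\le14\ell/r$. Its gradient is a probability vector supported on $\{a:q_a>\max q-r\}$.*

*Proof.* The bounds on $M_r$ follow from its defining equation. Since $p>2$, the implicit function theorem shows that $M_r$ is $C^2$. With $x_a=(q_a-M_r)_+$, differentiation gives
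$$\partial_aM_r=\frac{x_a^{p-1}}{\sum_bx_b^{p-1}},\qquad\ddot M_r=(p-1)\frac{\sum_ax_a^{p-2}(u_a-\dot M_r)^2}{\sum_ax_a^{p-1}}.$$
By Hölder's inequality and $\|x\|_{p-1}\ge\|x\|_p=r$,
$$\frac{\sum_ax_a^{p-2}}{\sum_ax_a^{p-1}}\le\frac{m^{1/(p-1)}}{\|x\|_{p-1}}\le\frac{\sqrt e}r .$$
As $|u_a-\dot M_r|\le2$, we obtain $\ddot M_r\le8\sqrt e\,\ell/r\le14\ell/r$. ∎

*Part (i).* Write $b,\kappa,\eta$ for the costs of $f$, and let $L=\lfloor\log_2m\rfloor$ and $\delta>0$. Start at $q=0$ and call $2^L$ of the coordinates leaders. Let $u$ be $1$ on half of the leaders, $-1$ on the other half, and zero elsewhere. One of the points $q\pm\delta u$ has value at most $f(q)+\kappa\delta^2/2$. Move there and keep the raised half as leaders.

After $L$ steps, the maximum is $L\delta$ and the value of $f$ is at most $b+L\kappa\delta^2/2$. Now lower every coordinate except the last leader by $\Gamma$. The new point lies in $G_\Gamma$, and by (3) the value of $f$ has risen by at most $\eta\Gamma$. Therefore
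$$2b+\eta\Gamma\ge L(\delta-\kappa\delta^2/2).$$
This forces $\kappa>0$, and $\delta=1/\kappa$ gives the claim.

*Part (ii).* Suppose $q\in G_\Gamma$ has $t$ maximizers. For $r\le\Gamma$ we have $M_r(q)=\max q-rt^{-1/p}$, and the gradient is uniform on the maximizers. The two errors in (2) cancel. Only the second term of (2) contributes negative weights, and their mass is $\eta$. Finally, Lemma 1 gives
$$-\frac{14\eta\ell}r\le\ddot f_{r,\eta}\le\frac{14(1+\eta)^2\ell}{\eta r}.\qquad∎$$

### B.2 Lower Bounds in Theorem 2

Set $\Gamma=1$. Let $\kappa(f)\le k\ell$, $\eta(f)\le\eta$ and $b=b_1(f)$. We may assume $b\le1$. By (4), $|f|\le4+k\ell$ on $[-1,1]^m$. The $o(1)$ terms below are uniform over such $f$.

**Step 1: One-sided noise.** Fix $\theta\in(0,1)$ and an odd integer $d\ge3$ with $\theta'=\theta(1+2/d^2)<1$. Put $L=\lfloor2d\theta\ell\rfloor$. For each action, run an independent simple random walk from zero for $dL$ steps, stopping it if it reaches $-1$ or $L$. Let $X_a\in[-1/L,1]$ be its final position divided by $L$.

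We bound $\alpha=\mathbb P(X_a=1)$ from below. The standard entropy bound for binomial coefficients shows that an unstopped walk ends at $L$ with probability at least $(dL+1)^{-1}e^{-dL\,D(1/d)}$, where
$$D(v)=\tfrac12\{(1+v)\log(1+v)+(1-v)\log(1-v)\}\le v^2/2+v^4 .$$
Here $dL\,D(1/d)\le\theta'\ell$. By the ballot theorem, a fraction $1/d$ of the paths ending at $L$ stay positive after time zero. Hence
$$m\alpha\ge\frac{m^{1-\theta'}}{d(dL+1)}. \tag{5}$$

Each step of the scaled vector walk has conditional mean zero and sup norm at most $1/L$. Summing the Taylor remainders gives, for every $q$ and $0\le h\le1$,
$$|\mathbb Ef(q+hX)-f(q)|\le dL\cdot\frac{k\ell h^2}{2L^2}=\frac{kh^2}{4\theta}+o(1). \tag{6}$$
The same bound holds if one coordinate of $X$ is frozen at zero.

**Step 2: An invisible leader.** Let $I$ be a uniform action, independent of $X$. Let $X^-$ be $X$ with coordinate $I$ set to zero, and put $Y=\mathbf e_I+X^-$. The law of $Y$ has density
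$$\Lambda(x)=\#\{a:x_a=1\}/(m\alpha)$$
with respect to the law of $X$. The count is binomial, so $\mathbb E|\Lambda(X)-1|\le(m\alpha)^{-1/2}$. By (5),
$$|\mathbb Ef(hY)-\mathbb Ef(hX)|\le(4+k\ell)(m\alpha)^{-1/2}=o(1).$$
Since $0\in G_1$, (6) now gives
$$\mathbb Ef(hY)\le b+\frac{kh^2}{4\theta}+o(1). \tag{7}$$

**Step 3: Removing the noise.** Let $0\le y\le h$. Since $\mathbf e_I\in G_1$, applying (6) conditionally on $I$ gives
$$\mathbb Ef(\mathbf e_I+yX^-)\ge1-b-\frac{ky^2}{4\theta}-o(1). \tag{8}$$
When $h=y=1$, the arguments of $f$ in (7) and (8) coincide. Thus $2b\ge1-k/(2\theta)-o(1)$, with no condition on $\eta$. Letting $\theta\uparrow1$ proves part (iii).

In general, the two arguments differ by
$$v=\mathbf e_I+yX^--hY=(1-h)\mathbf e_I-(h-y)X^- .$$
We have $\max v\le1-h+1/L$ and $\min v\ge-(h-y)$. For $\eta\le1$, (3) gives
$$f(\mathbf e_I+yX^-)-f(hY)\le1-h+\eta(1-y)+2/L .$$
Combining this with (7) and (8),
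$$2b\ge h-\eta(1-y)-\frac{k(h^2+y^2)}{4\theta}-o(1).$$
For $k\ge2$, the choices $h=2/k$ and $y=2\eta/k$ satisfy $0\le y\le h\le1$. Letting $m\to\infty$ and then $\theta\uparrow1$ yields
$$\liminf_m2B_m(k,\eta)\ge\frac{1+\eta^2}k-\eta .\qquad∎$$

### B.3 Upper Bounds in Theorem 2

Again set $\Gamma=1$. Fix $k\ge3/2$, $0<\eta\le1$ and $0<\epsilon\le1/20$. Define
$$\beta=k\ell,\qquad\gamma=\beta/\eta,\qquad\delta=\ell^{-1/4},\qquad K=\lceil\ell^{1/4}\rceil,$$
$$g=1-\eta/k-3\epsilon,\qquad c=\min\{1/k,\ \eta(g-\epsilon)\}.$$
Asymptotic terms refer to $m\to\infty$. They may depend on $k,\eta,\epsilon$, but are uniform in all other variables.

Let $F(q)=\beta^{-1}\log\sum_ae^{\beta q_a}$. This is a monotone smoother with $0\le\ddot F\le\beta$. At a tie of size $t$ in $G_1$, its error is about $\beta^{-1}\log t$. We construct a correction for this error.

**Step 1: Two smooth order statistics.** Let $\mathcal J$ be the set of $j\in\{1,2,4,\ldots\}$ with $Kj<m$. Put
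$$\zeta(x)=\log(1+e^x),\qquad\psi(x)=(e^x-1-x-x^2/2)\mathbf 1\{x>0\}.$$
For $j\in\mathcal J$, define $U_j$ and $W_j$ by
$$U_j(q)=\min_{\theta\in\mathbb R}\Big\{\theta+\frac1{Kj\gamma}\sum_a\zeta(\gamma(q_a-\theta))\Big\},\qquad\sum_a\psi\Big(\frac{q_a-W_j(q)}\delta\Big)=j .$$
The minimizer exists and is unique because the objective is strictly convex and $0<Kj<m$. The sum defining $W_j$ decreases strictly wherever it is positive, so $W_j$ is also well defined. By the implicit function theorem, both are $C^2$ smoothers whose gradients are probability vectors.

The function $U_j$ is convex, as a partial minimum of a jointly convex function. At the minimizer, $\sum_a\zeta'(\gamma(q_a-\theta))=Kj$. Holding this $\theta$ fixed gives an upper bound on $U_j$ that touches it at $q$. Since $\zeta''\le\zeta'$, it follows that
$$0\le\ddot U_j\le\gamma. \tag{9}$$

For $W_j$, write $\psi_a'$ and $\psi_a''$ for the derivatives of $\psi$ at $(q_a-W_j)/\delta$. Implicit differentiation gives
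$$\ddot W_j=\frac{\sum_a\psi_a''(u_a-\dot W_j)^2}{\delta\sum_a\psi_a'}.$$
Using $\psi'\ge\psi$ and $\psi''(x)\le2\psi'(x)+\mathbf 1\{x>0\}$, we obtain
$$0\le\ddot W_j\le\frac4\delta\Big(2+\frac{\#\{a:q_a>W_j\}}j\Big). \tag{10}$$

Finally, $W_j<\max q$. Since $\zeta(x)\ge x_+$ and $\psi(2)>1$, for every $z$,
$$\#\{a:q_a\ge z\}\ge Kj\ \Rightarrow\ U_j\ge z,\qquad\#\{a:q_a\ge z\}\ge j\ \Rightarrow\ W_j\ge z-2\delta. \tag{11}$$

**Step 2: The correction.** Define
$$\Psi_j=\frac{\log j}\beta+\eta\delta\,\zeta\Big(\frac{g-W_j+U_j}\delta\Big).$$
The second term lies between $\eta(g-W_j+U_j)_+$ and that quantity plus $\delta$. It penalizes the guess $j$ for the tie size unless a wide gap occurs between ranks $j$ and $Kj$. Put
$$\Psi=-M_\delta\big(-c,(-\Psi_j)_{j\in\mathcal J}\big),\qquad f_0=F-\Psi,$$
where $M_\delta$ is the function of Lemma 1 in dimension $|\mathcal J|+1=O(\ell)$. Then $\Psi$ is shift invariant and lies within $\delta$ of $\min\{c,\min_j\Psi_j\}$.

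By the chain rule and $|\dot\Psi_j|\le2$, there are weights $w_j\ge0$ with $\sum_jw_j\le1$ such that
$$\nabla\Psi=\sum_jw_j\nabla\Psi_j,\qquad\ddot\Psi=\sum_jw_j\ddot\Psi_j+O(\delta^{-1}\log\ell).$$
Moreover, $w_j=0$ whenever $\Psi_j\ge c+\delta$. Each $\nabla\Psi_j$ equals $\nabla U_j-\nabla W_j$ times a factor in $[0,\eta]$. Hence $\eta(f_0)\le\eta$.

The key point is that $W_j$ has small curvature wherever it is used. If at least $Kj$ coordinates exceed $W_j$, then (11) gives $U_j\ge W_j$. In that case
$$\Psi_j\ge\eta g\ge c+\eta\epsilon>c+\delta$$
for large $m$, so $w_j=0$. Thus $w_j>0$ implies $\ddot W_j=O(K/\delta)=o(\ell)$, by (10). For these $j$, (9) gives
$$-o(\ell)\le\ddot\Psi_j\le\eta\gamma+O(1/\delta)=\beta+o(\ell).$$
The same bounds hold for $\ddot\Psi$. Since $0\le\ddot F\le\beta$, we conclude that
$$\kappa(f_0)\le\beta+o(\ell).$$

**Step 3: Accuracy near ties.** For a nonempty set $T$ of actions, let
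$$\mathcal N_T=\{q:\ q_a\ge\max q-\epsilon\text{ for }a\in T,\quad q_a\le\max q-1+\epsilon\text{ for }a\notin T\}.$$
These closed sets are pairwise disjoint. Write $t=|T|$ and define
$$f_T(q)=\frac1\beta\log\sum_{a\in T}e^{\beta q_a}-\min\Big\{c,\frac{\log t}\beta\Big\}.$$
We claim that
$$f_0=f_T+o(1)\quad\text{on }\mathcal N_T. \tag{12}$$
Shift $q$ so that $\max q=0$. The actions outside $T$ contribute at most $me^{-\beta(1-\epsilon)}\le1$ to the sum in $F$, while those in $T$ contribute at least one. Dropping the former changes $F$ by at most $(\log2)/\beta$. It remains to prove $\Psi=\min\{c,\beta^{-1}\log t\}+o(1)$.

For the lower bound, consider each $j\in\mathcal J$. If $Kj\le t$, then $U_j\ge-\epsilon$ and $W_j<0$, so $\Psi_j\ge\eta(g-\epsilon)\ge c$. If $Kj>t$, then $\Psi_j\ge\beta^{-1}(\log t-\log K)=\beta^{-1}\log t-o(1)$.

For the upper bound, we always have $\Psi\le c+\delta$. Let $j$ be the power of two with $j\le t<2j$. If $Kj\ge m$, then $\beta^{-1}\log t\ge1/k-o(1)\ge c-o(1)$, which suffices. Otherwise $j\in\mathcal J$, and (11) gives $W_j\ge-\epsilon-2\delta$. In the definition of $U_j$, take $\theta=-1+\epsilon+\ell/\gamma$. Each summand outside $T$ is at most $1/m$, and each summand in $T$ is at most $\gamma+1$. Therefore
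$$U_j\le-1+\epsilon+\frac\eta k+\frac{1+t(\gamma+1)}{Kj\gamma}=-1+\epsilon+\frac\eta k+o(1).$$
It follows that $g-W_j+U_j\le-\epsilon+o(1)<0$. Hence $\Psi_j\le\beta^{-1}\log t+\delta$, and (12) is proved.

**Step 4: Exactness.** Define
$$d_T(q)=\frac\epsilon{8\ell}\log\sum_{a\in T}\sum_{b=1}^m\exp\Big\{\frac{8\ell}\epsilon\big(q_b-q_a+\mathbf 1\{b\notin T\}\big)\Big\}.$$
If $d_T(q)\le\epsilon$, then $q\in\mathcal N_T$. If $q\in G_1$ has maximizer set $T$, then $d_T(q)\le\epsilon/4$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one below $\epsilon/2$ and zero above $\epsilon$. Then $\chi_T=\chi(d_T)$ is shift invariant and supported in $\mathcal N_T$, with $\|\nabla\chi_T\|_1=O(1)$ and $|\ddot\chi_T|=O(\ell)$. Set
$$f=f_0+\sum_T\chi_T(f_T-f_0).$$
Near any point, at most one summand is nonzero. On $\mathcal N_T$,
$$\nabla f=(1-\chi_T)\nabla f_0+\chi_T\nabla f_T+(f_T-f_0)\nabla\chi_T,$$
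$$\ddot f=(1-\chi_T)\ddot f_0+\chi_T\ddot f_T+2\dot\chi_T(\dot f_T-\dot f_0)+\ddot\chi_T(f_T-f_0).$$
The smoother $f_T$ is monotone and has curvature at most $\beta$. By Step 2 and (12),
$$\eta(f)\le\eta+o(1),\qquad\kappa(f)\le(k+o(1))\ell .$$

If $q\in G_1$ has maximizer set $T$, then
$$f(q)-\max q=f_T(q)-\max q=(\beta^{-1}\log t-c)_+\in[0,\,1/k-c].$$
After subtracting the constant $(1/k-c)/2$ from $f$, we obtain
$$2b_1(f)\le\frac1k-c=\Big(\frac{1+\eta^2}k-\eta+4\epsilon\eta\Big)_+. \tag{13}$$

**Conclusion.** Given $k\ge2$ and $0<\eta\le1$, apply the construction with slightly smaller values $k'$ and $\eta'$. For large $m$, the result meets the constraints in $B_m(k,\eta)$. Letting $k'\uparrow k$, $\eta'\uparrow\eta$ and $\epsilon\downarrow0$ proves the upper bound in part (i). If $k>\eta+1/\eta$, these parameters can be chosen so that (13) is zero, which proves part (ii). For $\eta=0$, the smoother $F-1/(2k)$ has bias at most $1/(2k)$. ∎

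### B.4 Proofs of Corollary 1 and Proposition 2

*Corollary 1.* Put $\eta_\rho=(1-\rho)/(2\rho)$. By Proposition 1, a valid smoother with finite curvature has $b_\Gamma(f)=0$ and $\eta(f)\le\eta_\rho$.

Conversely, suppose $b_\Gamma(f)=0$ and $\eta(f)<\eta_\rho$. Then (1) has a unique solution, and $(Q^*,J^*)$ is a solution whenever the gap is at least $\Gamma$. So $f$ is valid.

Note that $\eta_\rho\le1$ exactly when $\rho\ge1/3$. Theorem 2 now gives the limit, and Theorem 1 with $r=\Gamma$ gives the bounds for every $m$. In both upper bounds, let $\eta\uparrow\min\{\eta_\rho,1\}$. ∎

*Proposition 2.* Put $t(x)=(m-1)/(e^x+m-1)$ and $h(x)=xt(x)$. The Boltzmann average of $(0,-x/\beta,\ldots,-x/\beta)$ is $-h(x)/\beta$, and
$$h'=t-xt(1-t),\qquad h''=t(1-t)\{x(1-2t)-2\}.$$
The last $m-1$ partial derivatives sum to $h'(x)$. Taking $t=1/2$ gives the bound on $\eta$.

Along $u=(1,-1,\ldots,-1)$, the second derivative is $-4\beta h''$. Taking $t=3/4$ gives
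$$\kappa\ge\tfrac38\beta\{\log((m-1)/3)+4\}\ge\tfrac38\beta\log m.$$
Finally, $b_\Gamma\ge\Gamma t(\beta\Gamma)$, so $b_\Gamma<\Gamma/2$ forces $\beta\Gamma>\log(m-1)$. ∎

## C Proofs for Section 4

**Theorem 3(i).** For weights $w_s$ that sum to one, write $(Dv)(s)=w_s\cdot v(s,\cdot)$. On $\mathcal Q\times\mathbb R$, define $\mathcal L_D(v,j)=PDv-v-j$.

Suppose first that the weights form a policy and $\mathcal L_D(v,j)=0$. Then $Dv+j=(DP)Dv$. Averaging under the stationary law gives $j=0$, and irreducibility makes $Dv$ constant. Thus $v=PDv$ is constant, and so $v=0$. By compactness of the set of policies, there is a $C_0$ such that $\|v\|_\infty+|j|\le C_0\|\mathcal L_D(v,j)\|_\infty$ for all policies.

Weights with negative mass at most $\eta$ lie within $2\eta$ of a probability vector in $\ell_1$. For all such weights with $\eta\le1/(4C_0)$, it follows that
$$\|v\|_\infty+|j|\le2C_0\|\mathcal L_D(v,j)\|_\infty. \tag{14}$$

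Once $r_n$ is at most the gap, Theorem 1(ii) shows that $(Q^*,J^*)$ solves (1). Also $f_n(Q)-f_n(Q^*)=D(Q-Q^*)$, where each row of $D$ is an average of gradients and has negative mass at most $\eta_n$. The residual at $(Q,J)$ is therefore $\mathcal L_D(Q-Q^*,J-J^*)$, and (14) applies. ∎

**Theorem 3(ii).** We use the pooled averaging lemma of Lu et al. (2026, Appendix G.1). It states that, under the mixing condition, every deterministic and uniformly bounded sequence of functions $\phi_n(Z)$ satisfies
$$(\mathbb P_n-\bar P)\phi_n=O_p(n^{-1/2}). \tag{15}$$

Let $D^*$ average uniformly over the optimal actions. Put $v=\widehat Q-Q^*$, $j=\widehat J-J^*$, and
$$\varepsilon(Z)=R-J^*+V^*(S')-Q^*(S,A),\qquad\Delta(Z)=(D^*v)(S')-v(S,A)-j .$$
Theorem 1(ii) gives $f_n(\widehat Q)=V^*+D^*v+O(\kappa_ne^2)$. Hence
$$\widetilde J-J^*=\mathbb P_n[\lambda^*\varepsilon]+\mathbb P_n[(\widehat\lambda-\lambda^*)\varepsilon]+\big(j+\mathbb P_n[\lambda^*\Delta]\big)+O_p(e\,e_\lambda+\kappa_ne^2).$$

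Since $\mathbb E[\varepsilon\mid S,A]=0$, applying (15) to each state-action cell bounds the second term by $O_p(e_\lambda n^{-1/2})$. Stationarity of $d^*$ gives $\bar P[\lambda^*\Delta]=-j$. Applying (15) to each cell of $(S,A,S')$ then bounds the third term by $O_p(e\,n^{-1/2})$. Thus
$$\widetilde J-J^*=\mathbb P_n[\lambda^*\varepsilon]+o_p(n^{-1/2}).$$

Ordered by trajectory and then by time, the variables $\lambda^*\varepsilon$ are uniformly bounded martingale differences. By (15), their mean square is $\sigma^2+o_p(1)$. The variance $\sigma^2$ is bounded away from zero, by Assumption 1 and $\bar P[(\lambda^*)^2]\ge1$.

The sum of a martingale difference array is asymptotically standard normal if its increments tend uniformly to zero and its sum of squares tends to one in probability (McLeish, 1974). This gives the limit with $\sigma$ in place of $\widehat\sigma$. Finally, $\varphi-\widehat J-\lambda^*\varepsilon=o_p(1)$ uniformly in $Z$, so $\widehat\sigma/\sigma\to_p1$. ∎

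**Theorem 3(iii).** Let $\widehat R$, $\widehat P$ and $\widehat\mu$ be the empirical mean rewards, kernel and state-action frequencies. By (15), their errors are $O_p(n^{-1/2})$. With probability tending to one, (14) therefore holds for $\widehat P$ with constant $4C_0$.

On this event, let $(\widehat Q,\widehat J)$ minimize
$$\|\widehat R+\widehat Pf_n(Q)-Q-J\|_\infty$$
over $\mathcal Q\times\mathbb R$. The inverse bound makes this criterion coercive, so a minimizer exists. The criterion is $O_p(n^{-1/2})$ at $(Q^*,J^*)$, and hence also at the minimizer. Subtracting the two residuals and applying the inverse bound gives $e=O_p(n^{-1/2})$.

Let $\widehat D$ have rows $\nabla f_n(\widehat Q(s,\cdot))$. The Hessian of $f_n$ has entries of order at most $\kappa_n$, so $\widehat D-D^*=O_p(\kappa_nn^{-1/2})$. Define $\widehat d$ by
$$\widehat d^{\,\top}(\widehat P\widehat Dv-v-j\mathbf 1)=-j\qquad\text{for all }(v,j)\in\mathcal Q\times\mathbb R,$$
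and set $\widehat\lambda=\widehat d/\widehat\mu$. This is a square linear system with a uniformly bounded inverse, and $d^*$ solves its population version. Hence $e_\lambda=O_p(\kappa_nn^{-1/2})=o_p(1)$, and
$$\kappa_ne^2+e\,e_\lambda=O_p(\kappa_n/n)=o_p(n^{-1/2}).\qquad∎$$
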